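\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}

\title{On the Bias Dynamics Behind Delayed Generalization:\\ A Short Proof}
\author{Claude}
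\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier trained by gradient descent on separable data can generalize late, because its bias settles at a nonzero value while its weights grow only logarithmically. Vedantam, Das and Lakshminarayanan made this precise with a theorem that traps the bias between two explicit envelopes and identifies its limit. Their proof rests on the implicit bias theorems of Soudry et al.\ and on a separate rate theorem for the residual. We derive the theorem and everything it needs from the update rule, in about two pages of calculus and linear algebra. The difference between the iterate and a logarithmic curve obeys a linear recursion with nonexpansive matrices and summable errors, and this recursion yields boundedness, convergence and the rate. One derivative bound then handles the envelopes, and the limit of the bias is one coordinate of the KKT equation. All constants and exponents of the original statement are retained. For $N$ training points the step size may be $2N$ times larger, and the support vectors need not span the data. The lower bound on the generalization time follows in a few more lines.
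\end{abstract}

\section{Introduction}\label{sec:intro}

A model can fit its training data many iterations before it performs well on new data \citep{power}. Linear models are a useful place to study this delay, since their training trajectories can be analyzed in full.

For separable data and a loss with an exponential tail, \citet{soudry} showed that gradient descent has the form $\bw(t)=\hat{\bw}\log t+\brho(t)$, where $\hat{\bw}$ is the maximum-margin vector and the residual $\brho(t)$ is of lower order. \citet{vdl} studied the role of a learnable bias $b(t)$. Their main result, Theorem~4.7, bounds $b(t)$ above and below by two scalar recursions, gives the rates at which these converge, and shows that $b(t)\to-\log\delta$, where $\delta$ measures the imbalance of the support vectors. It depends on their rate for the residual (Theorem~4.3) and leads to their bound on the generalization time (Theorem~4.8).

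\textbf{Our contribution.} We give a short proof of the bias theorem and of these two companion results. It uses no result from either paper.

\textbf{Question 1.} Must one know that the residual converges before finding its rate?

\textbf{Answer.} No. The earlier proof imports boundedness and convergence, expands the update around the limit, and treats three cases according to which error term dominates, one of them by a bootstrap. We use the mean value theorem in place of the expansion. The resulting recursion has no quadratic remainder and is valid at any distance from the limit, so it proves boundedness, convergence and the rate together (Theorem~\ref{thm:residual}).

\textbf{Question 2.} How much more is needed for the bias?

\textbf{Answer.} One inequality and one identity (Theorem~\ref{thm:bias}). The derivative of each envelope map lies in $[0,1-\kappa/t]$, where $\kappa$ is the claimed exponent. This gives the comparison, the monotonicity and the rate, with no $\sinh$ normal form and no separate argument about signs. The limit $-\log\delta$ is the last coordinate of the KKT equation, so the starting time of the envelopes need not be sent to infinity. The delay bound then comes from examining a single iterate (Theorem~\ref{thm:delay}).

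\section{Related Work}\label{sec:related}

Delayed generalization has been analyzed for linear estimators \citep{levi}, logistic regression near the separability threshold \citep{beck} and ridge regression \citep{xu}. The three results proved here are due to \citet{vdl}, and theirs is the only earlier proof we know. We keep their envelopes, their estimate of the class weights, their comparison by induction and their count of misclassified test points.

The other ingredients also have precedents. Comparing the iterates with a shifted logarithmic curve, up to summable errors, is the idea of \citet{soudry}. Their Theorems~3 and~4 cover more losses than we do, and give convergence of the residual for almost all datasets whose support vectors span the data. \citet{wbl} describe the part of the limit orthogonal to $\hat{\bw}$ as the minimizer of an exponential potential over the support vectors; see also \citet{ji}. We use a potential of this kind to choose the shift. The stability of nonexpansive iterations under summable errors is classical \citep[see, e.g.,][]{prz}. \citet{ryu} treats scalar gradient descent on the exponential loss as a nonexpansive iteration. \citet{wmz} use nonexpansiveness to compare a Muon iteration with gradient descent, and then apply the theorem of \citet{soudry}. Our final scalar recursion is of the type studied by \citet{chung}, and we solve it with the usual integrating factor, as do \citet{vdl}.

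What we add is a shorter route through these ideas. In particular, summing the scalar recursion shows that its own nonlinearity costs only a constant factor. This removes both the separate convergence proof and the bootstrap.

\section{Model Setup and Notation}\label{sec:model}

The training points are $(\bx_i,y_i)\in\R^d\times\{-1,1\}$ for $i=1,\dots,N$, with $\|\bx_i\|\le R$. The two classes have index sets $I^+$ and $I^-$.

\begin{assumption}[Separability and margin]\label{ass:sep}
The problem of minimizing $\|\bw\|^2$ subject to $y_i(\bw^\top\bx_i+b)\ge1$ for all $i$ is solved by $(\hat{\bw},0)$, with $\|\hat{\bw}\|=2/\gamma>0$.
\end{assumption}

We absorb the labels and the bias by writing
\[
\bz_i=y_i(\bx_i,1),\qquad \bu=(\bw,b),\qquad \hat{\bu}=(\hat{\bw},0),\qquad Z=\sqrt{R^2+1}\ge\|\bz_i\|.
\]
The support vectors are indexed by $\cS=\{i:\bz_i^\top\hat{\bu}=1\}$. Let $\cS^\pm=\cS\cap I^\pm$ and $V=\operatorname{span}\{\bz_i:i\in\cS\}$. Let $\theta=\min_{i\notin\cS}\bz_i^\top\hat{\bu}>1$, with $\min\emptyset=\infty$. The KKT conditions express $\hat{\bu}$ as a nonnegative combination of the support vectors.

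\begin{assumption}[Positive multipliers]\label{ass:pos}
There are $\beta_i>0$ with $\hat{\bu}=\sum_{i\in\cS}\beta_i\bz_i$.
\end{assumption}

Positive multipliers are part of the setup of \citet[Section~3]{vdl}. They are also forced by the boundedness of the residual and the bias, which that paper uses throughout (Appendix~\ref{app:hyp}). Both assumptions are in force from now on.

\textbf{Loss and Update:} Let $\ell_i(\bu)=\exp(-\bz_i^\top\bu)$ and $\cL=\sum_i\ell_i$. From any $\bu(0)$, gradient descent is
\begin{equation}\label{eq:gd}
\bu(t+1)=\bu(t)+\eta\sum_{i=1}^N\ell_i(\bu(t))\,\bz_i,\qquad 0<\eta\le\frac1{Z^2\cL(\bu(0))}.
\end{equation}
\citet{vdl} require $\eta\le1/(2NZ^2\cL(\bu(0)))$. The residual is $\brho(t)=\bw(t)-\hat{\bw}\log t$ for $t\ge1$. Constants in $O(\cdot)$ may depend on the data, $\eta$ and $\bu(0)$, but not on $t$.

\begin{definition}[Generalization time]
Let $Q(t)$ be the probability that a test point $(\bx,y)$ has a positive score $y(\bw(t)^\top\bx+b(t))$. Then $T_Q(\epsilon)$ is the least integer $T\ge0$ such that $Q(t)\ge(1-\epsilon)\sup Q$ for all $t\ge T$.
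\end{definition}

\section{Model Follows a Logarithmic Curve}\label{sec:results}

\subsection{Theoretical Results on the Residual and the Bias}

We begin with the trajectory as a whole.

\begin{theorem}[Residual]\label{thm:residual}
The limit $\tilde{\bu}=(\tilde{\bw},\tilde b)=\lim_{t\to\infty}(\brho(t),b(t))$ exists, and
\begin{equation}\label{eq:kkt}
\hat{\bu}=\sum_{i\in\cS}\alpha_i\bz_i,\qquad\text{where }\alpha_i=\eta\,\ell_i(\tilde{\bu}).
\end{equation}
Let $\lambda>0$ be the least eigenvalue of $\bH=\sum_{i\in\cS}\alpha_i\bz_i\bz_i^\top$ on $V$, and let $q=\min(1,\theta-1)$. Then
\[
\|\bu(t)-\hat{\bu}\log t-\tilde{\bu}\|=
\begin{cases}
O(t^{-\min(\lambda,1,\theta-1)})&\text{if }\lambda\ne q,\\
O(t^{-q}\log t)&\text{if }\lambda=q.
\end{cases}
\]
\end{theorem}
Appendix~\ref{app:residual} contains the proof.

This includes Theorem~4.3 of \citet{vdl}, which assumes $\lambda\notin\{1,\theta-1\}$. It also supplies constants $B,K,k,p>0$ and $T_0\ge1$ such that
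\begin{equation}\label{eq:constants}
\|\brho(t)\|\le B\ \text{ and }\ |b(t)|\le K\quad(t\ge1),\qquad \|\brho(t)-\tilde{\bw}\|\le kt^{-p}\quad(t\ge T_0).
\end{equation}
We may take $p=\min(\lambda,1,\theta-1)$ if $\lambda\ne q$, and any smaller positive $p$ otherwise. Fix any constants satisfying \eqref{eq:constants}.

Next we recall the envelopes. Put
\[
\tilde A^\pm=\sum_{i\in\cS^\pm}e^{-y_i\tilde{\bw}^\top\bx_i},\qquad
\delta=\sqrt{\tilde A^-/\tilde A^+},\qquad
\theta_\pm=\min_{i\in I^\pm\setminus\cS}y_i\hat{\bw}^\top\bx_i .
\]
Both sets $\cS^\pm$ are nonempty, since $\hat{\bu}\ne0$ and $\sum_{i\in\cS}\beta_iy_i=0$. For an integer $t_0\ge T_0$, let
\[
\sigma=kRt_0^{-p},\qquad \nu_\pm=|I^\pm\setminus\cS|\,e^{RB}\,t_0^{1-\theta_\pm}/\tilde A^\pm,
\]
with $\nu_\pm=0$ if $I^\pm\subseteq\cS$, and define
\[
\bar A^+=e^{\sigma+\nu_+}\tilde A^+,\qquad \bar A^-=e^{-\sigma}\tilde A^-,\qquad
\underline A^+=e^{-\sigma}\tilde A^+,\qquad \underline A^-=e^{\sigma+\nu_-}\tilde A^-.
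\]
The upper envelope is described by
\[
\bar F_t(s)=s+\frac\eta t\big(\bar A^+e^{-s}-\bar A^-e^{s}\big),\qquad
\bar\delta=\sqrt{\bar A^-/\bar A^+},\qquad \bar\kappa=2\eta\sqrt{\bar A^+\bar A^-}.
\]
Define $\underline F_t$, $\underline\delta$ and $\underline\kappa$ in the same way from $\underline A^\pm$, and let $M=\max(K,|\log\bar\delta|,|\log\underline\delta|)$.

\begin{theorem}[Bias; main theorem]\label{thm:bias}
Let $t_0\ge T_0$ satisfy
\begin{equation}\label{eq:t0}
t_0\ge\eta\,e^{M}\max\big(\bar A^++\bar A^-,\ \underline A^++\underline A^-\big).
\end{equation}
Starting from $\bar b(t_0)=\underline b(t_0)=b(t_0)$, set $\bar b(t+1)=\bar F_t(\bar b(t))$ and $\underline b(t+1)=\underline F_t(\underline b(t))$.
\begin{enumerate}
\item[(a)] The sequences $\bar b(t)$ and $\underline b(t)$ converge monotonically to $-\log\bar\delta$ and $-\log\underline\delta$, and for $t\ge t_0$,
\[
|\bar b(t)+\log\bar\delta|\le|b(t_0)+\log\bar\delta|\Big(\frac{t_0}t\Big)^{\bar\kappa},\qquad
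|\underline b(t)+\log\underline\delta|\le|b(t_0)+\log\underline\delta|\Big(\frac{t_0}t\Big)^{\underline\kappa}.
\]
\item[(b)] For every $t\ge t_0$, we have $\underline b(t)\le b(t)\le\bar b(t)$.
\item[(c)] The limit of $b(t)$ is $\tilde b=-\log\delta$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:bias} contains the proof.

These are the conclusions of Theorem~4.7 of \citet{vdl}, with the same coefficients (Appendix~\ref{app:notation}). Their hypothesis $t_0\ge\eta e^{2M}(\bar A^++\bar A^-+\underline A^++\underline A^-)$ implies \eqref{eq:t0}. Every large $t_0$ is admissible, because the right side of \eqref{eq:t0} has a finite limit as $t_0\to\infty$.

\subsection{Theoretical Result on the Delay}

Suppose the test distribution has balanced classes and satisfies $\|\bx\|\le R$. Suppose also that within each class $y\hat{\bw}^\top\bx/\|\hat{\bw}\|$ is uniform on $[\gamma/2,\alpha\gamma]$, where $\alpha>\frac12$.

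\begin{theorem}[Delay]\label{thm:delay}
Let $\epsilon\in(0,\frac12)$ and $\vartheta\in(0,1)$. If $\tau\ge1$ is an integer such that $|b(t)|\ge(1-\vartheta)|\log\delta|$ for all $t\ge\tau$, then
\begin{equation}\label{eq:delay}
\max\big(\tau,T_Q(\epsilon)\big)\ \ge\ \exp\left(\frac{(1-\vartheta)|\log\delta|-RB}{1+2\epsilon(2\alpha-1)}\right).
\end{equation}
\end{theorem}
Appendix~\ref{app:delay} contains the proof.

Theorem~4.8 of \citet{vdl} is the case in which $\tau$ is the start $T_2(\vartheta)$ of their third phase and is smaller than the right side of \eqref{eq:delay}. The wider range of step sizes matters here. Appendix~\ref{app:hyp} shows that this last condition cannot be met under their step size bound, and that it can be met under \eqref{eq:gd}.

\section{Conclusion and Limitations}

The late behavior of the bias follows from two uses of the mean value theorem. The first compares gradient descent with a logarithmic curve, and the second compares each envelope with its fixed point. Together with the KKT equation, they give the bias theorem of \citet{vdl} in full.

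We treat only the exponential loss and data with positive multipliers, so we do not recover the results of \citet{soudry} for other losses or degenerate data. As in the earlier work, the constants $B$, $K$, $k$ and $T_0$ are not made explicit.

\section{AI Use Statement}

An AI system produced the text and the proofs of this paper. The proofs have not been machine-checked.

\begin{thebibliography}{99}

\bibitem[Beck et~al.(2025)]{beck}
Beck, A., Levi, N.~I., and Bar-Sinai, Y. (2025).
Grokking at the edge of linear separability.
In \emph{International Conference on Machine Learning}, PMLR 267:3307--3334.

\bibitem[Chung(1954)]{chung}
Chung, K.~L. (1954).
On a stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 25(3):463--483.

\bibitem[Ji and Telgarsky(2021)]{ji}
Ji, Z. and Telgarsky, M. (2021).
Characterizing the implicit bias via a primal-dual analysis.
In \emph{Algorithmic Learning Theory}. arXiv:1906.04540.

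\bibitem[Levi et~al.(2024)]{levi}
Levi, N., Beck, A., and Bar-Sinai, Y. (2024).
Grokking in linear estimators -- a solvable model that groks without understanding.
In \emph{International Conference on Learning Representations}.

\bibitem[Power et~al.(2022)]{power}
Power, A., Burda, Y., Edwards, H., Babuschkin, I., and Misra, V. (2022).
Grokking: Generalization beyond overfitting on small algorithmic datasets.
arXiv:2201.02177.

\bibitem[Pustylnik et~al.(2008)]{prz}
Pustylnik, E., Reich, S., and Zaslavski, A.~J. (2008).
Convergence to compact sets of inexact orbits of nonexpansive mappings in Banach and metric spaces.
\emph{Fixed Point Theory and Applications}, Article 528614.

\bibitem[Ryu(2017)]{ryu}
Ryu, E.~K. (2017).
Cosmic divergence, weak cosmic convergence, and fixed points at infinity.
arXiv:1709.02838.

\bibitem[Soudry et~al.(2018)]{soudry}
Soudry, D., Hoffer, E., Nacson, M.~S., Gunasekar, S., and Srebro, N. (2018).
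The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(1):2822--2878.

\bibitem[Vedantam et~al.(2026)]{vdl}
Vedantam, A., Das, N., and Lakshminarayanan, C. (2026).
On the dynamics of delayed generalization in linear models.
arXiv:2602.08302.

\bibitem[J.~Wu et~al.(2023)]{wbl}
Wu, J., Braverman, V., and Lee, J.~D. (2023).
Implicit bias of gradient descent for logistic regression at the edge of stability.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2305.11788.

\bibitem[Y.~Wu et~al.(2026)]{wmz}
Wu, Y., Mansouri, M., and Zhu, Z. (2026).
From spectral to Frobenius: When Muon loses its spectral implicit bias.
arXiv:2610.20112.

\bibitem[Xu et~al.(2026)]{xu}
Xu, M., Vardi, G., and Safran, I. (2026).
To grok grokking: Provable grokking in ridge regression.
arXiv:2601.19791.

\end{thebibliography}

\appendix
\section*{Supplementary Materials}

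\section{Notation}\label{app:notation}

The following list matches our statements with those of \citet{vdl}.
\begin{itemize}
\item[i.] Our $\tilde A^\pm$, $\bar A^\pm$ and $\underline A^\pm$ are their $\tilde A_S^\pm$, $\bar A_{\cS}^\pm$ and $\underline A_{\cS}^\pm$.
\item[ii.] Our $\theta_+$ and $\theta_-$ are their $\theta^+$ and $-\theta^-$. In their symbols, $\nu_+=C_2t_0^{1-\theta^+}/\tilde A_S^+$ and $\nu_-=C_3t_0^{1+\theta^-}/\tilde A_S^-$.
\item[iii.] The matrix $\bH$ is formed from the augmented vectors $\bz_i$. This is their stated convention for a model with a bias, and the one under which the proof of their Theorem~4.3 is written.
\item[iv.] As in their paper, the test parameter $\alpha$ is unrelated to the multipliers $\alpha_i$.
\end{itemize}

\section{Proofs}

\subsection{Convergence of the residual}\label{app:residual}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
We first check the usual descent property. Suppose $\eta Z^2\cL(\bu)\le1$ and let $\bg=\nabla\cL(\bu)$. Then $|\eta\bz_i^\top\bg|\le1$, and $e^s\le1+s+s^2$ on $[-1,1]$ gives
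\[
\cL(\bu-\eta\bg)=\sum_i\ell_i(\bu)e^{\eta\bz_i^\top\bg}\le\cL(\bu)-\eta\|\bg\|^2+\eta^2Z^2\cL(\bu)\|\bg\|^2\le\cL(\bu).
\]
By induction, the loss never increases and $\eta Z^2\cL(\bu(t))\le1$ for all $t$.

\medskip
\noindent\textbf{A curve that almost follows gradient descent.} Consider
\[
\Phi(\bv)=\sum_{i\in\cS}\big(\beta_i\,\bz_i^\top\bv+\eta\,e^{-\bz_i^\top\bv}\big).
\]
The $i$th term is bounded below and tends to $\infty$ as $|\bz_i^\top\bv|\to\infty$. Hence $\Phi$ has a minimizer $\bv_*$ on $V$. The gradient of $\Phi$ lies in $V$, so it vanishes at $\bv_*$. That is, $\hat{\bu}=\sum_{i\in\cS}\alpha_i\bz_i$ with $\alpha_i:=\eta\ell_i(\bv_*)$. Define $\bH$ and $\lambda$ from these $\alpha_i$.

Let $\bc(t)=\hat{\bu}\log t+\bv_*$. Then $\eta\ell_i(\bc(t))$ equals $\alpha_i/t$ for $i\in\cS$ and is $O(t^{-\theta})$ otherwise. Since $\bc(t+1)-\bc(t)=\hat{\bu}/t+O(t^{-2})$ and $1+q=\min(2,\theta)$,
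\begin{equation}\label{eq:curve}
\bc(t+1)=\bc(t)+\eta\sum_i\ell_i(\bc(t))\,\bz_i+O(t^{-1-q}).
\end{equation}

\medskip
\noindent\textbf{The iterates stay near the curve.} Let $\br(t)=\bu(t)-\bc(t)$. By the mean value theorem,
\[
\ell_i(\bu(t))-\ell_i(\bc(t))=-\ell_i(\bc(t))\,e^{-\xi_i}\,\bz_i^\top\br(t)
\]
for some $\xi_i=\xi_i(t)$ between $0$ and $\bz_i^\top\br(t)$. Subtracting \eqref{eq:curve} from \eqref{eq:gd} gives
\begin{equation}\label{eq:linear}
\br(t+1)=(\bI-\bJ_t)\,\br(t)+O(t^{-1-q}),\qquad \bJ_t=\eta\sum_i\ell_i(\bc(t))\,e^{-\xi_i}\,\bz_i\bz_i^\top.
\end{equation}
The weight $\ell_i(\bc(t))e^{-\xi_i}$ lies between $\ell_i(\bc(t))$ and $\ell_i(\bu(t))$. So $\bJ_t$ is positive semidefinite, with trace at most $\eta Z^2\big(\cL(\bu(t))+\cL(\bc(t))\big)\le1+O(1/t)$. For large $t$ its eigenvalues therefore lie in $[0,2]$, and $\|\bI-\bJ_t\|\le1$. The errors in \eqref{eq:linear} are summable, so $\br(t)$ is bounded.

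\medskip
\noindent\textbf{The same recursion gives the limit and the rate.} The $\xi_i$ are now bounded. The terms of $\bJ_t\br(t)$ with $i\notin\cS$ are thus $O(t^{-\theta})$, and we move them into the error:
\[
\br(t+1)=\Big(\bI-\frac{\bH_t}t\Big)\br(t)+O(t^{-1-q}),\qquad \bH_t=\sum_{i\in\cS}\alpha_ie^{-\xi_i}\,\bz_i\bz_i^\top.
\]
The matrices $\bH_t$ are bounded and symmetric, map into $V$, and vanish on $V^\perp$. So the component of $\br(t)$ in $V^\perp$ has increments $O(t^{-1-q})$, and lies within $O(t^{-q})$ of a limit $\br_\infty\in V^\perp$. Put $\tilde{\bu}=\bv_*+\br_\infty$. Then $\ell_i(\tilde{\bu})=\ell_i(\bv_*)$ for $i\in\cS$, which gives \eqref{eq:kkt}.

It remains to bound the norm $a_t$ of the component of $\br(t)$ in $V$. For $i\in\cS$ we have $|\xi_i|\le Za_t$, so $\bH_t\succeq e^{-Za_t}\bH$. For large $t$ the eigenvalues of $\bH_t$ on $V$ thus lie in $[\lambda e^{-Za_t},t]$, and
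\begin{equation}\label{eq:scalar}
a_{t+1}\le\Big(1-\frac{\lambda e^{-Za_t}}t\Big)a_t+O(t^{-1-q}).
\end{equation}
Summing \eqref{eq:scalar} over $t$ shows that $\sum_te^{-Za_t}a_t/t<\infty$. As $a_t$ is bounded, $\sum_ta_t/t<\infty$.

Now multiply \eqref{eq:scalar} by $(t+1)^\lambda$. We have $(t+1)^\lambda\le t^\lambda e^{\lambda/t}$, and the bracket is at most $1-\lambda(1-Za_t)/t\le e^{-\lambda/t+\lambda Za_t/t}$. Hence
\[
(t+1)^\lambda a_{t+1}\le e^{\lambda Za_t/t}\;t^\lambda a_t+O(t^{\lambda-1-q}).
\]
The factors $e^{\lambda Za_t/t}$ are at least $1$ and have a finite product. Iterating gives
\[
t^\lambda a_t=O\Big(1+\sum_{j=1}^{t-1}j^{\lambda-1-q}\Big).
\]
Thus $a_t=O(t^{-\min(\lambda,q)})$ if $\lambda\ne q$, and $a_t=O(t^{-q}\log t)$ if $\lambda=q$. Finally, $\|\bu(t)-\hat{\bu}\log t-\tilde{\bu}\|=\|\br(t)-\br_\infty\|\le a_t+O(t^{-q})$.
\end{proof}

\subsection{Envelopes and limit of the bias}\label{app:bias}

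\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We treat the upper envelope. The lower one is handled identically, with the inequalities between $b$ and the envelope reversed. For $t\ge t_0$ and $|s|\le M$,
\begin{equation}\label{eq:slope}
0\ \le\ \bar F_t'(s)=1-\frac\eta t\big(\bar A^+e^{-s}+\bar A^-e^{s}\big)\ \le\ 1-\frac{\bar\kappa}t\ \le\ \Big(\frac t{t+1}\Big)^{\bar\kappa}.
\end{equation}
The three inequalities come from \eqref{eq:t0}, the AM--GM inequality, and $1-\bar\kappa/t\le e^{-\bar\kappa/t}\le(1+1/t)^{-\bar\kappa}$.

\emph{(a)} The map $\bar F_t$ fixes $-\log\bar\delta$, and both this point and $\bar b(t_0)$ lie in $[-M,M]$. Suppose $\bar b(t)\in[-M,M]$. By \eqref{eq:slope} and the mean value theorem, the next step multiplies $\bar b(t)+\log\bar\delta$ by a number in $[0,(t/(t+1))^{\bar\kappa}]$. So $\bar b$ moves monotonically toward $-\log\bar\delta$ and stays in $[-M,M]$. The bounds on the factors telescope to $(t_0/t)^{\bar\kappa}$.

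\emph{(b)} The last coordinate of \eqref{eq:gd} reads
\[
b(t+1)=b(t)+\frac\eta t\big(W_t^+e^{-b(t)}-W_t^-e^{b(t)}\big),\qquad
W_t^\pm=\sum_{i\in I^\pm}t^{1-y_i\hat{\bw}^\top\bx_i}\,e^{-y_i\brho(t)^\top\bx_i}.
\]
Let $t\ge t_0$. By \eqref{eq:constants}, a term of $W_t^\pm$ with $i\in\cS$ is within a factor $e^\sigma$ of $e^{-y_i\tilde{\bw}^\top\bx_i}$, and any other term is at most $t_0^{1-\theta_\pm}e^{RB}$. Hence
\[
e^{-\sigma}\tilde A^\pm\le W_t^\pm\le(e^\sigma+\nu_\pm)\tilde A^\pm\le e^{\sigma+\nu_\pm}\tilde A^\pm,
\]
and so $\underline F_t(b(t))\le b(t+1)\le\bar F_t(b(t))$. Both $b(t)$ and $\bar b(t)$ lie in $[-M,M]$, where $\bar F_t$ is nondecreasing by \eqref{eq:slope}. Therefore $b(t)\le\bar b(t)$ implies $b(t+1)\le\bar F_t(\bar b(t))=\bar b(t+1)$, and induction applies.

\emph{(c)} The last coordinate of \eqref{eq:kkt} is $0=\eta\big(\tilde A^+e^{-\tilde b}-\tilde A^-e^{\tilde b}\big)$. Thus $\tilde b=-\log\delta$.
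\end{proof}

\subsection{Length of the delay}\label{app:delay}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Within each test class, $m=y\hat{\bw}^\top\bx$ is uniform on $[1,2\alpha]$. At time $t\ge1$, the score of a test point is within $RB$ of $m\log t+yb(t)$. So $Q(t)=1$ once $\log t>RB+K$, and hence $\sup Q=1$ and $T_Q(\epsilon)<\infty$.

Take $t=\max(\tau,T_Q(\epsilon))$, so that $Q(t)\ge1-\epsilon$, and let $m_\epsilon=1+2\epsilon(2\alpha-1)$. Suppose $m_\epsilon\log t+RB<|b(t)|$. The same inequality then holds for some $m'\in(m_\epsilon,2\alpha)$. Every point with $y=-\operatorname{sign}b(t)$ and $m\le m'$ is misclassified, and these points have probability $\frac12\cdot\frac{m'-1}{2\alpha-1}>\epsilon$. This is a contradiction, so $m_\epsilon\log t\ge|b(t)|-RB\ge(1-\vartheta)|\log\delta|-RB$.
\end{proof}

\section{Remarks on the Hypotheses}\label{app:hyp}

The proofs above do not use this section.

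\paragraph{Assumption~\ref{ass:pos} loses no generality.}
Suppose only that Assumption~\ref{ass:sep} holds and that $\brho(t)$ and $b(t)$ are bounded. Then $t\,\ell_i(\bu(t))$ stays in a compact subset of $(0,\infty)$ for $i\in\cS$, while $\ell_i(\bu(t))$ is summable for $i\notin\cS$. Divide the identity
\[
\bu(t)-\bu(1)=\sum_i\Big(\eta\sum_{j=1}^{t-1}\ell_i(\bu(j))\Big)\bz_i
\]
by $\log t$, and pass to a subsequence along which the coefficients converge. The limit expresses $\hat{\bu}$ as a combination of the $\bz_i$, $i\in\cS$, with positive coefficients.

\paragraph{The delay bound needs the larger step size.}
Let $\Lambda=(1-\vartheta)|\log\delta|-RB$. If $\tau$ is smaller than the right side of \eqref{eq:delay}, then $0\le\log\tau<\Lambda$. We show that this is impossible when $\eta\le1/(2NZ^2\cL(\bu(0)))$.

If $\cL(\bu(0))<1$, then $\cL(\bu(\tau))<1$, so every training point has a positive score at time $\tau$. A support vector with $y_ib(\tau)=-|b(\tau)|$ gives $0<\log\tau+RB-|b(\tau)|\le\log\tau-\Lambda$.

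If $\cL(\bu(0))\ge1$, then $N\eta\le1/(2Z^2)$. By \eqref{eq:kkt}, $\sum_{i\in\cS}\alpha_i=\|\hat{\bw}\|^2\ge1/R^2$ and $\sum_{i\in\cS}\alpha_iy_i=0$. The multipliers of each class therefore sum to at least $1/(2R^2)$. In a class with $y_i\tilde b=|\tilde b|$, each multiplier is at most $\eta e^{RB-|\tilde b|}$. Hence $1/(2R^2)\le e^{RB-|\tilde b|}/(2Z^2)$. This gives $|\log\delta|=|\tilde b|<RB$, so $\Lambda<0$.

\paragraph{An example with a long delay.}
Let $d=1$, $R=2$ and $\alpha=1$. Take $n$ copies of the point $(x,y)=(1,1)$ and one copy of $(-1,-1)$. Start from $w(0)=0$ and $b(0)=\frac12\log n$ with $\eta=1/(10\sqrt n)$, which satisfies \eqref{eq:gd}. Then $b(t)=\frac12\log n=-\log\delta$ for all $t$, and $w(t+1)=w(t)+e^{-w(t)}/5$. So $B$ can be chosen independently of $n$, and we may take $\tau=1$. The training accuracy is at least $n/(n+1)$ from the start, while for large $n$ Theorem~\ref{thm:delay} gives
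\[
T_Q(\epsilon)\ge\big(e^{-2B}n^{(1-\vartheta)/2}\big)^{1/(1+2\epsilon)}.
\]

\end{document}
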